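# Ex-Ante Admission without Probing: The Minimax Price of an Unknown Priority Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller repeatedly admits a subset of $M$ devices, and the active ones compete for one resource under an unknown priority order. The existing regret guarantee is $\widetilde O(\sqrt{MT})$ plus a number of probing slots, which can reach order $T^{3/4}$ with two devices. We show that probing is unnecessary and determine what the unknown order costs. With $\sigma$-sub-Gaussian rewards, $\sigma\le1$, and $T\ge M^3$, the minimax regret is $\widetilde\Theta(\sigma\sqrt{MT}+MT^{1/3})$. Demand probabilities may be chosen by an adaptive adversary, and no lower bound on overlap or gate probabilities is needed. Under bounded offered load, the minimax regret is $\widetilde\Theta(\sigma\sqrt{MT}+\min\{\sqrt{MT},MT^{1/3}\})$ for every $T\ge M$. The optimal algorithm is not computationally efficient. A simpler algorithm takes $O(M^2)$ time per slot and has regret $\widetilde O(\sigma\sqrt{MT}+M^{4/3}T^{1/3})$.

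## 1 Introduction

Bandit algorithms pay for information with the reward they forgo (Auer et al., 2002). In a shared system, some of that information concerns the rule that settles contention. Anonymous (2027) introduced such a problem: devices are admitted before their demands are known, each demand passes a random gate, and a hidden priority order selects the winner. A single slot follows the random consideration set rule of Manzini & Mariotti (2014).

Their main result, Theorems 6 and 7 of that paper, is

$$\mathbb E[R_T]=\widetilde O\big(\mathbb E[N_T^{\rm probe}]+\sqrt{MT}\big).$$

Here $N_T^{\rm probe}$ counts slots spent admitting one pair in isolation. A pair that cannot be screened out is charged $\widetilde O(1/(q_{ij}I_{ij}))$ slots, where $q_{ij}$ is its co-demand probability and $I_{ij}$ is a KL divergence. These charges can dominate. Even for $M=2$, the worst case of the guarantee is $\Omega(T^{3/4})$ with tolerance $c/\sqrt t$, and $\Omega(T^{3/5})$ with any deterministic tolerances (Appendix A). Their lower bound concerns one fixed pair as $T\to\infty$. This leaves a basic question: *how much regret does an unknown priority order force?*

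We answer it by comparing devices inside ordinary admission sets. Our contributions are the following. *1)* We give a polynomial-time algorithm whose order-learning cost grows as $T^{1/3}$, uniformly over instances (Theorem 1). *2)* We reduce this cost to $\widetilde O(MT^{1/3}+M^2)$ in general, and to $\widetilde O(\sqrt{MT})$ under bounded load (Theorem 3). *3)* We prove a lower bound that matches in $M$, $T$ and $\sigma$, up to logarithms, whenever $T\ge M^3$ or the load is bounded (Theorem 4). Appendix A discusses related work and the origins of our tools.

## 2 System Model and Problem Formulation

We use the model of Anonymous (2027), with $T\ge M\ge2$. Device $i$ has a known gate probability $\gamma_i\in(0,1)$ and an unknown mean reward $\theta_i\in[0,1]$. An unknown order $\pi$ is fixed, and $i\succ j$ means that $i$ has higher priority under $\pi$.

In slot $t$ the controller sees $p_t\in[0,1]^M$, which may depend arbitrarily on the past, and admits a set $A_t$. Device $i$ has demand with probability $p_{i,t}$ and passes its gate with probability $\gamma_i$, all independently. The highest-priority admitted device that does both is served. Call it $I_t$, with $I_t=0$ if there is none.

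The controller observes the demands of admitted devices, $I_t$, and the served reward. Given the past and $I_t$, the reward noise is centered and $\sigma$-sub-Gaussian, with $\sigma$ known.

Put $a_{i,t}=p_{i,t}\gamma_i$ and call $\sum_i a_{i,t}$ the *load*. We drop $t$ when it is clear and write $a(S)=\sum_{i\in S}a_i$. Define

$$\rho_i(A)=\prod_{j\in A:\,j\succ i}(1-a_j),\qquad w_i(A)=\mathbf 1\{i\in A\}\,a_i\rho_i(A),\qquad C_{ij}=\mathbf 1\{i\succ j\}.$$

Thus $w_i(A)$ is the probability of serving $i$, and $w_0(A)=\prod_{j\in A}(1-a_j)$ is that of serving nobody. A superscript $\tau$ denotes the same quantity under another order $\tau$.

**Regret Benchmark.** For a reward vector $r$, let $F_t(A;r)=\sum_{i=1}^M w_i(A)r_i$. The regret is

$$R_T=\sum_{t=1}^T\Big[\max_AF_t(A;\theta)-F_t(A_t;\theta)\Big].$$

Throughout, $L=\log(MT)$, the letter $c$ denotes positive universal constants, and

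$$W=M+2+10\sigma\sqrt{MTL}.$$

## 3 Oracle Policy as a Linear Certificate

The oracle's dynamic program is nonlinear in the order. Its dual gives a bound that is linear in $C$.

**Lemma 1 (Linear certificate).** *Let $r,v\in\mathbb R^M$ and $z_i=a_i(r_i-v_i)_+$. For every set $A$,*

$$F(A;r)=\|z\|_1-\sum_{j\notin A}\rho_j(A)z_j+\sum_iw_i(A)\big(\min\{r_i,v_i\}-(Cz)_i\big).\tag{1}$$

*If $\{i:r_i>v_i\}\subseteq A\subseteq\{i:r_i\ge v_i\}$, then for every $A'$,*

$$F(A';r)-F(A;r)\le\sum_i\big(w_i(A')-w_i(A)\big)\big(v_i-(Cz)_i\big).\tag{2}$$

With a known order, $v=Cz$ can be solved from the lowest priority upward. Then $v_i$ is the optimal continuation value below $i$, and admitting $\{r_i>v_i\}$ is optimal. Both of our algorithms replace $Cz$ by an observable vector.

## 4 Learning without Probes: A Polynomial-Time Baseline

**Reward Indices.** If device $i$ has $N_i\ge1$ samples with mean $\hat\theta_i$, let $r_i$ be $\hat\theta_i+\sigma\sqrt{6L/N_i}$ clipped to $[0,1]$. Otherwise let $r_i=1$.

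**A Comparator for Arbitrary Admission Sets.** Each pair keeps a statistic $Y_{ij}=-Y_{ji}$, initially zero. Whenever both members of an unresolved pair are admitted and have demand, add to $Y_{ij}$

$$\xi_{ij}=\gamma_j\Big(1-\frac{\gamma_i}2\Big)\mathbf 1\{I_t=i\}-\gamma_i\Big(1-\frac{\gamma_j}2\Big)\mathbf 1\{I_t=j\}.$$

When $Y_{ij}\ge8L$, declare the pair resolved and set $P_{ij}=1$. All other entries of $P$ are zero. Let $\mathcal U_t$ be the set of pairs unresolved before slot $t$. If $P$ ever contains a directed cycle, our algorithms admit the empty set from then on.

**Algorithm 1 (Threshold-UCB).** In each slot:

1. In reverse topological order of $P$, compute $v_i=(Pz)_i$ and $z_i=a_i(r_i-v_i)_+$.
2. Admit $A_t=\{i:r_i>v_i\}$.
3. Update the indices and comparators.

**Theorem 1 (Regret of Threshold-UCB).** *Algorithm 1 uses $O(M^2)$ operations per slot. On every instance,*

$$\mathbb E[R_T]\le W+38\,(ML)^{4/3}T^{1/3},$$

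*and also*

$$\mathbb E[R_T]\le W+\sum_{i<j}\min\Big\{\frac{18L}{\max\{\gamma_i,\gamma_j\}},\ \mathbb E\sum_{t=1}^Ta_{i,t}a_{j,t}\Big\}.\tag{3}$$

## 5 Decision Sensitivity and Statistical Information

Algorithm 1 learns $\binom M2$ relations separately, although an order contains only $O(M\log M)$ bits. To share information across pairs, we relate the error in (2) to the distribution of the winner.

For $i\in A$, let $n_i^\tau(A)$ be the sum of $a_j$ over those $j\in A$ whose order relative to $i$ differs between $\pi$ and $\tau$. Let

$$h_\tau(A)=\sum_i\Big(\sqrt{w_i(A)}-\sqrt{w_i^\tau(A)}\Big)^2 .$$

**Theorem 2 (Misordering is observable).** *For every $A$ and $\tau$,*

$$\sum_{i\in A}w_i(A)\min\{1,n_i^\tau(A)\}^2\le100\,h_\tau(A).$$

Inversions in opposite directions can cancel in one device's service probability. Theorem 2 says that they cannot cancel in aggregate, however many devices compete.

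## 6 Joint Priority and Reward Learning

Our main algorithm keeps the indices and comparators of Section 4. It has one parameter $g\in(0,1]$. Put $m=Mg$ and $K=\lceil\log_2(M/g)\rceil$.

**Weights on Orders.** Let $\mathcal L_t$ be the set of orders consistent with $P$. Define

$$\mu_t(\tau)\propto\mathbf 1\{\tau\in\mathcal L_t\}\prod_{s<t}\sqrt{w^\tau_{I_s,s}(A_s)},\qquad Q=\mathbb E_{\tau\sim\mu_t}C^\tau .$$

Note that $Q\ge P$ entrywise.

**Admission Probabilities.** For $x,y\in[0,1]^M$, set $z_i=a_iy_i$ and

$$\hat\rho_i=\mathbb E_{\tau\sim\mu_t}\prod_{j\succ_\tau i}(1-a_jx_j),\qquad \beta_i=\min\Big\{\big((Q-P)z\big)_i,\ \frac g{x_i\hat\rho_i}\Big\},\qquad v_i=(Qz)_i-\beta_i,$$

where $g/0=\infty$. The bonus $\beta_i$ favors devices that are seldom admitted or reached. Choose $(x,y)$ so that

$$y_i=(r_i-v_i)_+,\qquad x_i=1\text{ if }r_i>v_i,\qquad x_i=0\text{ if }r_i<v_i.\tag{4}$$

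Appendix D shows that a solution exists. Define the unresolved weight and exploration cost of device $i$ by

$$u_i=\sum_{j:\{i,j\}\in\mathcal U_t}z_j,\qquad s_i=\min\{x_i\hat\rho_iu_i,\ g\}.$$

**Batches.** Two devices are easier to compare when other admitted devices lie between them, so we explore weak devices together. For $k=1,\dots,K$, class $k$ consists of the devices with $a_i<m$ and $2^{-k}<x_i\le2^{1-k}$. Sort each class by decreasing $s_i$. Cut it into consecutive batches, closing a batch as soon as its $a$-mass reaches $4m$. Every batch has mass below $5m$, and only the last batch of a class can have mass below $4m$.

**Algorithm 2 (Batched Threshold-UCB).** In each slot:

1. Compute $\mu_t$, solve (4), and form the batches.
2. Form $X$ by including each device $i$ independently with probability $x_i$.
3. Independently select each batch of class $k$ with probability $2^{-k}/(8K)$. Let $S$ be the union of the selected batches.
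4. Admit $X$ or $X\cup S$, each with probability $1/2$.
5. Update the indices and comparators.

## 7 Performance Analysis

**Theorem 3 (Main upper bound).** *Algorithm 2 has the following guarantees.*

*(a) With $g=\frac1{20}\min\{M^{-1},T^{-1/3}\}$, on every instance,*

$$\mathbb E[R_T]\le W+cL^3\big(MT^{1/3}+M^2\big).$$

*(b) Suppose the load never exceeds $\kappa\ge1$. With $g=\min\{1,\sqrt{M\log M/(\kappa T)}\}$,*

$$\mathbb E[R_T]\le W+c\sqrt{\kappa MT\log M}.$$

**Minimax Lower Bound.** Both terms of the rate are necessary, even for constant demand probabilities.

**Theorem 4 (Lower bound).** *Let $\sigma\in[0,1]$ and $T\ge M\ge2$. For every policy there is an instance with constant $p_t$ and load at most one on which*

$$\mathbb E[R_T]\ge c\Big(\sigma\sqrt{MT}+\min\{\sqrt{MT},\,MT^{1/3}\}\Big).$$

*The second term is necessary even when $\theta$ is known.*

Since $M^2\le MT^{1/3}\le\sqrt{MT}$ when $T\ge M^3$, the two theorems give the following.

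**Corollary 1 (Minimax regret).** *Let $\sigma\in[0,1]$. For $T\ge M^3$, the minimax regret over all instances is*

$$\widetilde\Theta\big(\sigma\sqrt{MT}+MT^{1/3}\big).$$

*Over instances whose load is at most a constant $\kappa\ge1$, it is $\widetilde\Theta(\sigma\sqrt{MT}+\min\{\sqrt{MT},MT^{1/3}\})$ for every $T\ge M$.*

**Low-Gate and Rare-Overlap Regimes.** Table 1 compares (3) with the charge for an unscreened pair in Anonymous (2027).

*Table 1: Regret charged to one pair, up to logarithms. Parameters not shown are constants.*

| Pair | Probing bound | Bound (3) |
|---|---|---|
| One small gate $\gamma$ | $\gamma^{-1}$ | $1$ |
| Two small gates $\gamma$ | $\gamma^{-3}$ | $\gamma^{-1}$ |
| Co-demand probability $q$ | $q^{-1}$ | $1$ |

We do not claim a smaller bound on every instance. Bound (3) has no reward-gap factor, and sorting can be cheaper when all pairs are easy to compare.

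## 8 Conclusion

For $T\ge M^3$, an unknown priority order costs $\widetilde\Theta(MT^{1/3})$, without any condition on overlap or gates. Two questions remain open. Algorithm 2 sums over orders and solves a fixed-point problem, while our polynomial-time bound loses a factor $M^{1/3}$ in the order term. Also, our bounds do not match when the load is unbounded and $T<M^3$.

## A Related Work

**Admission and random consideration.** The closest work is Anonymous (2027), from which we take the model, the treatment of reward optimism, and the use of sequential tests to certify relations. Gallego & Li (2024) study estimation and offline optimization for the same choice rule. As described by Anonymous (2027), Lu (2023) gives explore-then-commit methods for it. We know of no earlier minimax rate for the present problem.

**The cost of the probing guarantee.** The bound of Anonymous (2027) contains $\mathbb E[N_T^{\rm probe}]+2\sum_t\varepsilon_t$. Take two devices with $p_t\equiv1$, noiseless rewards $0$ and $1$, and a common gate $\gamma\le1/2$ with $\gamma^2\ge4\sum_t\varepsilon_t/T$. Their certificate equals $\gamma^2$ until the pair is resolved, and $\gamma^2>\varepsilon_t$ in at least $T/2$ slots.

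Each log-likelihood increment has mean and second moment $O(\gamma^3)$, and the stopping boundary is at least $\log2$. Kolmogorov's inequality therefore gives $\mathbb E[N_T^{\rm probe}]=\Omega(\min\{T,\gamma^{-3}\})$. For $\varepsilon_t\asymp t^{-1/2}$, taking $\gamma\asymp T^{-1/4}$ gives $\Omega(T^{3/4})$. For any deterministic tolerances with $\sum_t\varepsilon_t\le T^{3/5}$, taking $\gamma=2T^{-1/5}$ gives $\Omega(T^{3/5})$.

**Neighboring models.** Saha & Gaillard (2021) learn an order from duels under changing availability, with regret measured by preference gaps. Wang (2026) studies repeated prophet inequalities. These have a similar Bellman recursion, but the unknowns are value distributions and decisions are made sequentially.

**Origins of the techniques.** Lemma 1 is a duality identity of the kind used for Markov chain choice by Feldman & Topaloglu (2017). Building a partial order from pairwise differences within a larger action is the idea of TopRank (Lattimore et al., 2018). Our bonus adapts inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), and we trade regret against Hellinger error as in Foster et al. (2021).

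Lemma 5 is the standard tempered-posterior argument (see Zhang, 2006). Theorem 2 is a weighted quadratic relative of the inequality of Diaconis & Graham (1977). Lemma 4(i) is the covering argument behind the Hardy–Littlewood maximal inequality. The lower bound uses Assouad's method (Tsybakov, 2009).

## B Proofs for the Certificate and the Baseline

### B.1 Proof of Lemma 1

The probability that a device above $j$ is served is $\sum_iw_i(A)C_{ij}=1-\rho_j(A)$. Hence

$$\sum_iw_i(A)\big((r_i-v_i)_++(Cz)_i\big)=\sum_{j\in A}\rho_j(A)z_j+\sum_j(1-\rho_j(A))z_j=\|z\|_1-\sum_{j\notin A}\rho_j(A)z_j.$$

Since $r_i=(r_i-v_i)_++\min\{r_i,v_i\}$, this proves (1). It follows that $F(A';r)\le\|z\|_1+\sum_iw_i(A')(v_i-(Cz)_i)$ for all $A'$. Equality holds for the sets $A$ in the statement, and subtraction gives (2). □

### B.2 Reward Learning

Let $\Delta_t=\max_AF_t(A;r_t)-F_t(A_t;r_t)\in[0,1]$, where $r_t$ is the vector of indices.

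**Lemma 2.** *For any policy, $\mathbb E[R_T]\le W-1+\mathbb E\sum_t\Delta_t$.*

*Proof.* Let $b(0)=1$ and $b(n)=2\sigma\sqrt{6L/n}$. Apply the sub-Gaussian martingale bound to each device and each sample size. With probability at least $1-2MTe^{-3L}\ge1-1/T$, we have $0\le r_i-\theta_i\le b(N_i)$ throughout.

On this event, the regret in slot $t$ is at most $\Delta_t+\sum_iw_i(A_t)b(N_i)$. The last sum is the conditional mean of $\sum_i\mathbf 1\{I_t=i\}b(N_i)$. At most one device is served per slot, so by Cauchy–Schwarz these variables total at most $M+4\sigma\sqrt{6LMT}$. The failure event contributes at most one. □

### B.3 The Comparator

For $i\succ j$, let $[i,j]$ be the devices from $i$ to $j$ in the true order, inclusive, and let $d_{ij}$ be their number. Define

$$\psi_{ij}(A)=\mathbf 1\{i,j\in A\}\,a_ia_j\rho_i(A)\Big[1-(1-\gamma_i)(1-\gamma_j)\prod_{k\in A:\,i\succ k\succ j}(1-a_k)\Big],$$

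$$\Psi_t(A)=\sum_{i\succ j,\ \{i,j\}\in\mathcal U_t}\frac{\psi_{ij}(A)}{d_{ij}}.$$

Let $\mathcal G_t$ be the event that every relation certified before slot $t$ is correct.

**Lemma 3.** *For any policy, $\sum_t\Pr(\mathcal G_t^c)\le1$. Moreover,*

$$\mathbb E\sum_t\mathbf 1\{\{i,j\}\in\mathcal U_t\}\psi_{ij}(A_t)\le18L\quad\text{for all }i\succ j,\qquad \mathbb E\sum_t\Psi_t(A_t)\le18ML^2.$$

*Proof.* Fix an unresolved pair $i\succ j$ in $A_t$, and condition on the past, $p_t$, $A_t$ and co-demand. Put

$$\rho=\rho_i(A_t),\qquad\rho'=\rho(1-\gamma_i)\prod_{k\in A_t:\,i\succ k\succ j}(1-a_k),\qquad D=\rho-\rho'(1-\gamma_j).$$

Devices $i$ and $j$ are served with probabilities $\gamma_i\rho$ and $\gamma_j\rho'$, and $D$ is the probability that $I_t\in[i,j]$. Thus $D\ge\gamma_i\rho+\gamma_j\rho'$. Its formula also gives $D\ge\rho\max\{\gamma_i,\gamma_j\}$. Therefore

$$\mathbb E\xi_{ij}=\gamma_i\gamma_j\Big(D-\frac{\gamma_i\rho+\gamma_j\rho'}2\Big)\ge\frac{\gamma_i\gamma_jD}2,\qquad\mathbb E\xi_{ij}^2\le\gamma_i\gamma_j(\gamma_j\rho+\gamma_i\rho')\le2\gamma_i\gamma_jD.$$

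After removing the conditioning on co-demand, the increment of $Y_{ij}$ has mean at least $\psi_{ij}/2$ and second moment at most $2\psi_{ij}$. Its absolute value is at most one.

Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the process $e^{-Y_{ij}/4}$ is a supermartingale. By Ville's inequality, $Y_{ij}$ reaches $-8L$ with probability at most $(MT)^{-2}$. A union bound proves the first claim.

The statistic stops when the pair is resolved, so $Y_{ij}\le8L+1\le9L$ always. Taking expectations proves the second claim. The third follows from $\sum_{i\succ j}1/d_{ij}\le M\sum_{d=2}^M1/d\le ML$. □

### B.4 Dense and Sparse Devices

Fix $g\le1/M$. Call $i\in A$ *dense in $A$* if $a(A\cap J)\ge g|J|$ for every interval $J$ of the true order that contains $i$. Otherwise call it *sparse*. A device dense in $A$ is dense in every superset of $A$.

**Lemma 4.** *(i) The sparse devices of any set have total $a$-mass at most $2Mg$.*

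*(ii) The sum of $a_ia_j\rho_i(A)$ over unresolved pairs $i\succ j$ in $A$ that have a dense member is at most $2\Psi_t(A)/g$.*

*Proof.* (i) Cover the sparse devices by intervals with $a(A\cap J)<g|J|$. In a minimal subcover no device lies in three intervals, so the lengths sum to at most $2M$.

(ii) For such a pair, $a(A\cap[i,j])\ge gd_{ij}$. Since $\gamma_k\ge a_k$ and $gd_{ij}\le1$, the bracket in $\psi_{ij}$ is at least $1-e^{-gd_{ij}}\ge gd_{ij}/2$. □

### B.5 Proof of Theorem 1

On $\mathcal G_t$ we have $P\le C$, so $v-Cz\le0$. Also $z_j\le a_j\mathbf 1\{j\in A_t\}$. Inequality (2) gives

$$\Delta_t\le\sum_iw_i(A_t)\big((C-P)z\big)_i\le\sum_{\substack{i\succ j,\ i,j\in A_t\\ \{i,j\}\in\mathcal U_t}}a_ia_j\rho_i(A_t).\tag{5}$$

Each summand is at most $a_ia_j$ and at most $\psi_{ij}(A_t)/\max\{\gamma_i,\gamma_j\}$. Lemmas 2 and 3 now prove (3).

For any $g\le1/M$, pairs of sparse devices contribute at most $\frac12(2Mg)^2$ to (5). Lemmas 2–4 therefore give

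$$\mathbb E[R_T]\le W+36ML^2/g+2TM^2g^2.$$

If $T\ge M^2L^2$, take $g=(L^2/(MT))^{1/3}\le 1/M$. Otherwise use $R_T\le T\le(ML)^{4/3}T^{1/3}$. The topological sort, thresholds and updates each take $O(M^2)$ operations. □

## C Proof of the Sensitivity Bound (Theorem 2)

Give each $i\in A$ an interval of length $-\log(1-a_i)\ge a_i$. Lay these intervals end to end from zero in the order $\pi$, and call them $J_i$. Let $\phi$ translate each $J_i$ to its position under $\tau$. Then $\phi$ preserves Lebesgue measure, and

$$w_i(A)=\int_{J_i}e^{-s}ds,\qquad w_i^\tau(A)=\int_{J_i}e^{-\phi(s)}ds.$$

Let $\|\cdot\|$ be the norm of $L^2(e^{-s}ds)$ on the union of the intervals, and let $\delta(s)=\min\{1,|\phi(s)-s|\}$. Since $\phi(s)-s$ is constant on each $J_i$,

$$h_\tau(A)=\int e^{-s}\big(1-e^{-(\phi(s)-s)/2}\big)^2ds\ge(1-e^{-1/2})^2\|\delta\|^2\ge0.15\|\delta\|^2.$$

Let $E_s=\{s'<s:\phi(s')>s\}$ and $f(s)=\min\{1,|E_s|\}$. The sets $\{s':s'<s\}$ and $\{s':\phi(s')<s\}$ have equal measure, so their symmetric difference has measure $2|E_s|$. The second set differs from $\{s':\phi(s')<\phi(s)\}$ by measure $|\phi(s)-s|$. For $s\in J_i$, every interval inverted with $J_i$ lies in the symmetric difference of the first and third sets. Hence

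$$\min\{1,n_i^\tau(A)\}\le2f(s)+\delta(s).$$

The set $\phi(E_s)$ lies to the right of $s$ and has measure $|E_s|$. Thus

$$\frac{f(s)^2}2\le\int_{E_s}\min\{1,\phi(s')-s\}\,ds'\le\int_{E_s}\delta(s')\,ds'.$$

By Fubini's theorem,

$$\frac{\|f\|^2}2\le\int_{\phi(s')>s'}\delta(s')\int_{s'}^{\phi(s')}e^{-s}\,ds\,ds'\le\|\delta\|^2.$$

The left side of the theorem is therefore at most $\|2f+\delta\|^2\le(2\sqrt2+1)^2\|\delta\|^2\le100h_\tau(A)$. □

## D Details of the Main Algorithm

**Existence of a Solution to (4).** We have $\hat\rho_i>0$ because every $a_j<1$. So $\beta_i$ is continuous in $(x,y)$, including at $x_i=0$. Also $v\ge Pz\ge0$. Hence

$$x_i\mapsto\min\{1,(x_i+r_i-v_i)_+\},\qquad y_i\mapsto(r_i-v_i)_+$$

defines a continuous map from $[0,1]^{2M}$ to itself. Brouwer's theorem gives a fixed point, and every fixed point satisfies (4). We take the lexicographically smallest.

**Lemma 5 (Estimation error).** $\ \mathbb E\sum_t\mathbf 1_{\mathcal G_t}\,\mathbb E_{\tau\sim\mu_t}h_\tau(A_t)\le2M\log M.$

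*Proof.* Let

$$Z_t=\sum_{\tau\in\mathcal L_t\cup\{\pi\}}\ \prod_{s<t}\sqrt{w^\tau_{I_s,s}(A_s)/w_{I_s,s}(A_s)}.$$

Then $Z_1=M!$ and $Z_t\ge1$. Given the past, $p_t$ and $A_t$, the new factor for $\tau$ has mean $1-h_\tau(A_t)/2$. The sets $\mathcal L_t$ decrease. On $\mathcal G_t$ we have $\pi\in\mathcal L_t$, so the normalized summands equal $\mu_t$. Using $\log u\le u-1$,

$$\mathbb E\log(Z_{t+1}/Z_t)\le-\tfrac12\mathbb E\big[\mathbf 1_{\mathcal G_t}\mathbb E_{\tau\sim\mu_t}h_\tau(A_t)\big].$$

Summing over $t$ proves the lemma. □

## E Proofs of the Performance Guarantees

In E.1 and E.2, fix a slot in which $\mathcal G_t$ holds. Let $\mathbb E_t$ denote expectation given the past and $p_t$. Define

$$\bar w_i=\mathbb E_tw_i(X)=a_ix_i\prod_{j\succ i}(1-a_jx_j),\qquad\hat w_i=a_ix_i\hat\rho_i,$$

$$H=\mathbb E_t\mathbb E_{\tau\sim\mu_t}h_\tau(X),\qquad G=\sum_ia_is_i=\sum_i\min\{\hat w_iu_i,\ ga_i\}.$$

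Joint convexity of $(\sqrt p-\sqrt q)^2$ gives $\sum_i(\sqrt{\bar w_i}-\sqrt{\hat w_i})^2\le H$. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, every vector $f\ge0$ satisfies

$$\sum_i\hat w_if_i\le2\sum_i\bar w_if_i+2\|f\|_\infty H,\qquad\sum_i\bar w_if_i\le2\sum_i\hat w_if_i+2\|f\|_\infty H.\tag{6}$$

### E.1 One-Slot Regret Decomposition

**Lemma 6.** *If $g\sum_ia_i\le1$ and $H\le1/500$, then $\|z\|_1\le6$ and $\mathbb E_t\Delta_t\le c(G+H/g)$.*

*Proof.* Put $e=(Q-C)z$ and $\zeta=\max\{1,\|z\|_1\}$, so that $v-Cz=e-\beta$. The matrices $Q$, $C$ and $P$ agree on resolved pairs. Therefore

$$e_i\le((Q-P)z)_i\le u_i\le\zeta,\qquad|e_i|\le u_i,\qquad 0\le\beta_i\le u_i,\qquad\sum_i\hat w_i\beta_i\le G\le1.$$

By (4), both $X$ and $X\cup S$ satisfy the inclusions in Lemma 1.

*Step 1: prediction error.* We have $z_j\le a_j\mathbf 1\{j\in X\}$. So $|((C^\tau-C)z)_i|\le\zeta\min\{1,n_i^\tau(X)\}$ for $i\in X$. Jensen's inequality and Theorem 2 give

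$$\sum_i\bar w_ie_i^2\le100\zeta^2H.\tag{7}$$

*Step 2: the size of $z$.* Apply (1) to $X$ and take expectations. By (6), (7) and Cauchy–Schwarz,

$$\zeta\le1+\sum_i\bar w_i(\beta_i+|e_i|)\le1+2G+2\zeta H+10\zeta\sqrt H\le3+\zeta/2.$$

Thus $\zeta\le6$. Now (6) and (7) give $\sum_i\hat w_ie_i^2\le cH$.

*Step 3: the optimal set.* Let $A^\circ$ maximize $F(\cdot\,;r)$. By (2),

$$\Delta_t\le\sum_iw_i(A^\circ)(e_i-\beta_i)+\sum_iw_i(A_t)(\beta_i+|e_i|).\tag{8}$$

If $\beta_i=((Q-P)z)_i$, then $e_i-\beta_i\le0$. Otherwise $\beta_i=g/(x_i\hat\rho_i)$, and

$$w_i(A^\circ)(e_i-\beta_i)\le a_i\frac{e_i^2}{4\beta_i}=\frac{\hat w_ie_i^2}{4g}.$$

The first sum in (8) is therefore at most $cH/g$.

*Step 4: the admitted set.* We have $w_i(A_t)\le(\mathbf 1\{i\in X\}+\mathbf 1\{i\in S\})a_i\rho_i(X)$. Both indicators have mean at most $x_i$ and are independent of $\rho_i(X)$. Hence $\mathbb E_tw_i(A_t)\le2\bar w_i$. Separating the cases $|e_i|\le g$ and $|e_i|>g$ gives

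$$\hat w_i|e_i|\le\min\{\hat w_iu_i,ga_i\}+\hat w_ie_i^2/g.$$

By (6), the second sum in (8) has mean at most $4\sum_i\hat w_i(\beta_i+|e_i|)+48H\le8G+cH/g$. □

### E.2 The Cost of Exploration

**Lemma 7.** *If $g\le1/(20M)$ and $\|z\|_1\le6$, then*

$$G\le c\Big(KMg^2+H+\frac Kg\,\mathbb E_t\Psi_t(A_t)\Big).$$

*Proof.* Let $\mathcal D$ consist of the devices with $a_i\ge m$ and the devices that are dense in their own batch.

*Step 1: reduction to $\mathcal D$.* A device with $a_i<m$ that belongs to no class has $x_i\le g/M$. Together such devices contribute at most $M\cdot m\cdot(g/M)\cdot6=6Mg^2$ to $G$. The first batch of each class contributes at most $5mg=5Mg^2$.

Any later batch $B'$ has a predecessor $B$ of mass at least $4m$. By Lemma 4(i), $a(B\cap\mathcal D)\ge2m$. Since the class is sorted,

$$\sum_{i\in B'}a_is_i\le5m\min_{i\in B}s_i\le\frac52\sum_{i\in B\cap\mathcal D}a_is_i.$$

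Using $a_is_i\le\hat w_iu_i$ and then (6),

$$G\le11KMg^2+\frac52\sum_{i\in\mathcal D}\hat w_iu_i\le11KMg^2+30H+5\sum_{i\in\mathcal D}\bar w_iu_i.\tag{9}$$

*Step 2: rarely reached devices.* Call $i$ *deep* if $\sum_{j\succ i}a_jx_j>2K$. Deep devices form a suffix of the true order, so their total $\bar w$-mass is at most $e^{-2K}\le g^2$. They contribute at most $6g^2$ to the last sum in (9).

*Step 3: the other devices.* We claim that every $i\in\mathcal D$ that is not deep satisfies

$$\mathbb E_t\big[w_i(A_t)\mathbf 1\{i\text{ is dense in }A_t\}\big]\ge\frac{\bar w_i}{64K}.\tag{10}$$

If $a_i\ge m$, then $i$ is dense whenever it is admitted, and the left side is at least $\bar w_i/2$.

Otherwise consider the event that its batch is selected and the algorithm admits $X\cup S$. This event is independent of $X$, has probability at least $x_i/(32K)$, and makes $i$ dense in $A_t$. Given the event, the mean of $\rho_i(S)$ is at least

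$$1-5m-\frac1{8K}\sum_{j\succ i}a_jx_j\ge\frac12.$$

Since $\rho_i(X\cup S)\ge\rho_i(X)\rho_i(S)$ and $X$ is independent of $S$, (10) follows.

*Step 4: comparator progress.* We have $z_j\le a_j\mathbf 1\{j\in A_t\}$, and the higher member of a pair has the larger value of $\rho$. Counting each pair at most twice, Lemma 4(ii) gives

$$\sum_{i\text{ dense in }A_t}w_i(A_t)u_i\le4\Psi_t(A_t)/g.$$

With Step 2 and (10), $\sum_{i\in\mathcal D}\bar w_iu_i\le6g^2+256K\,\mathbb E_t\Psi_t(A_t)/g$. Substitute this into (9). □

### E.3 Proof of Theorem 3

Write $H_t$ for the value of $H$ in slot $t$. The algorithm admits $X$ with probability $1/2$, so Lemma 5 gives

$$\mathbb E\sum_t\mathbf 1_{\mathcal G_t}H_t\le4M\log M.$$

Slots outside $\mathcal G_t$ contribute at most one to $\mathbb E\sum_t\Delta_t$. If $H_t>1/500$, then $\Delta_t\le500H_t/g$.

(a) Here $g\sum_ia_i\le1$ always. On $\mathcal G_t$, Lemmas 6 and 7 give

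$$\mathbb E_t\Delta_t\le c\big(KMg^2+H_t/g+K\,\mathbb E_t\Psi_t(A_t)/g\big).$$

By Lemmas 2 and 3,

$$\mathbb E[R_T]\le W+cK\big(MTg^2+ML^2/g\big).$$

Finally, $K=O(L)$, $Tg^2\le T^{1/3}$ and $1/g\le20(M+T^{1/3})$.

(b) We have $G\le g\kappa$. If $g\sum_ia_i>1$, then $\Delta_t\le g\kappa$ trivially. So Lemma 6 gives $\mathbb E_t\Delta_t\le c(g\kappa+H_t/g)$ on $\mathcal G_t$, and

$$\mathbb E[R_T]\le W+c\big(g\kappa T+M\log M/g\big).$$

This proves the claim when $g<1$. When $g=1$, we have $T\le M\log M$, so $R_T\le T\le\sqrt{MT\log M}$. □

### E.4 Proof of Theorem 4

Take $r=\theta$ and $v=Cz$ in (1). The one-slot regret of a set $A$ is exactly

$$\sum_{i\notin A}\rho_i(A)a_i(\theta_i-v_i)_++\sum_{i\in A}\rho_i(A)a_i(v_i-\theta_i)_+.\tag{11}$$

We use Assouad's argument twice. Suppose that instances are indexed by $\omega\in\{0,1\}^d$, with one bit for each of $d$ devices. Suppose also that:

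- each device with $\mathbf 1\{i\in A_t\}\ne\omega_i$ contributes at least $\alpha$ to (11);
- flipping one bit changes the law of the history by KL divergence at most $1/2$.

By Pinsker's inequality, neighboring laws are within total variation $1/2$. Each decision is then wrong with probability at least $1/4$ under uniform $\omega$. Hence some instance has regret at least $\alpha dT/4$.

**The order term.** Set

$$N=\lfloor M/2\rfloor,\qquad n=\min\{N,\lfloor\sqrt{T/N}\rfloor\},\qquad b=\lfloor N/n\rfloor,\qquad\eta=\tfrac14(b/T)^{1/3}.$$

Then $n(b+1)\le M$ and $n^3b\le T$, so $n\eta\le1/4$.

Arrange $n$ blocks in a known order, with block 1 lowest, and let $\nu_k=1-(1-\eta)^{k-1}$. Block $k$ has one *anchor* with gate $\eta$ and reward $1$. It also has $b$ *small devices* with gate $\eta/b$ and reward $\nu_k+\eta/2$. These devices always have demand, and any remaining devices never do. Rewards are noiseless. The load is $2n\eta\le1/2$, so $\rho_i(A)\ge1/2$ for all $i$ and $A$.

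Within its block, a small device is below the anchor if $\omega_i=1$ and above it otherwise. Devices on the same side are ordered by index.

*Decision gaps.* Moving upward past device $i$ changes the continuation value by $v\mapsto v+a_i(\theta_i-v)_+$. This map is nondecreasing, 1-Lipschitz, and never lowers $v$. The anchors alone produce the values $\nu_k$. Thus every device in block $k$ has $v_i\ge\nu_k$, and those above the anchor have

$$v_i\ge\nu_{k+1}\ge\nu_k+3\eta/4.$$

Each small device raises the value by at most $\eta^2/(2b)$. So those below the anchor have

$$v_i\le\nu_k+n\eta^2/2\le\nu_k+\eta/8.$$

A wrong decision therefore costs at least $\alpha=\frac12\cdot\frac\eta b\cdot\frac\eta4$.

*Information.* Flipping one bit moves a small device past devices of total mass at most $2\eta$. Under any admission set, its service probability changes by a relative amount at most $4\eta$. The service probabilities of the devices it passes change by a relative amount at most $2\eta/b$. All other probabilities stay the same. Bounding KL by $\chi^2$, the divergence per slot is at most

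$$\frac\eta b(4\eta)^2+2\eta\Big(\frac{2\eta}b\Big)^2\le\frac{24\eta^3}b=\frac3{8T}.$$

By the chain rule, the divergence of the history is at most $3/8$.

With $d=nb$ and $b\ge N/(2n)$, some instance has regret at least

$$\frac{nT\eta^2}{32}=\frac{nb^{2/3}T^{1/3}}{512}\ge c\,(nM^2T)^{1/3}\ge c\min\{MT^{1/3},\sqrt{MT}\}.$$

The reward vector is the same throughout this family, so it may be revealed to the policy.

**The reward term.** Assume $\sigma>0$. Now put $N=M-1$ and $\epsilon=\frac\sigma2\sqrt{N/T}\le\frac12$. The order is known, every device always has demand, and the noise is Gaussian with variance $\sigma^2$. The lowest device has gate $1/2$ and mean $1$. Each other device has gate $1/(2N)$ and mean $\frac12+(2\omega_i-1)\epsilon$. The load is one.

For these $N$ devices, $v_i\in[\frac12,\frac12+\frac\epsilon2]$ and $\rho_i(A)\ge\frac12$. A wrong decision therefore costs at least $\alpha=\epsilon/(8N)$. Flipping one bit gives total divergence at most

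$$\frac T{2N}\cdot\frac{(2\epsilon)^2}{2\sigma^2}=\frac14.$$

So some instance has regret at least $T\epsilon/32=\sigma\sqrt{NT}/64$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. □
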